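# A SHORT PROOF OF CONVERGENCE FOR THE X-GREEDY ALGORITHM WITH WEAKNESS PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Causey, Dilworth, Gogyan and Kutzarova: in an $\ell_p$-sum, $1<p<\infty$, of finite-dimensional smooth spaces, the X-Greedy Algorithm with weakness parameters $t_n$ converges for dictionaries that are stable under the natural projections. We need $\sum(t_n-1)<\infty$. The argument carries over to Orlicz sums with the Luxemburg norm, when the Orlicz function $M$ is differentiable, has $M'(0)=0$, and satisfies the $\Delta_2$-condition at zero.

## 1. Introduction

A general account of greedy approximation can be found in the book [T1] and the survey [T2]. In Hilbert space the Pure Greedy Algorithm converges for every dictionary. Weak convergence is due to Huber [H] and norm convergence to Jones [J].

Its direct analogue in a Banach space is the X-Greedy Algorithm (XGA), which subtracts a best one-term approximation at each step. Livshits [L1] showed that the XGA can fail to converge in a smooth space. Weak convergence holds in uniformly smooth spaces with the WN property [DKSTW]. Norm convergence has been established in finite-dimensional smooth spaces [DOSZ], and in $L_p(0,1)$, $1<p<\infty$, for the indicators of dyadic intervals [L2].

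Causey, Dilworth, Gogyan and Kutzarova [CDGK] proved norm convergence in $\ell_p$-sums of finite-dimensional smooth spaces, for dictionaries compatible with the decomposition and weakness parameters satisfying $\sum(t_n^p-1)<1$. Their proof, the only earlier one we know, has several stages. It takes a uniform contraction factor for the first $k$ coordinates from [DOSZ], and separately bounds the growth of the remaining coordinates. It then iterates the contraction until a threshold is crossed, which reduces the norm by a fixed factor, and starts again with a new $k$.

In this note we replace that scheme by one inequality, (1) below, and a telescoping sum. The inequality says that a projection of the residual cannot be improved by more than the residual itself can. No contraction factor, tail estimate, threshold or restart is needed. Afterwards we adapt the argument to Orlicz norms, about which a question was raised in [CDGK, Remark 1]. We obtain a positive answer for the Luxemburg norm when $M$ is differentiable, $M'(0)=0$, and the $\Delta_2$-condition holds at zero.

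## 2. Definitions and main result

All spaces are real. A *dictionary* for a Banach space $X$ is a subset $D$ whose linear span is dense. Put
$$\Sigma=\{\lambda d:\lambda\in\mathbb R,\ d\in D\},\qquad \sigma_1(x)=\inf_{v\in\Sigma}\|x-v\|.$$
Given *weakness parameters* $t_n>1$ and a vector $x_0\in X$, the algorithm of [CDGK] produces residuals $x_n$ with $x_n-x_{n+1}\in\Sigma$, subject to two rules:

(i) $\|x_{n+1}\|\le\frac12\|x_n\|$ when $\sigma_1(x_n)=0$;

(ii) $\|x_{n+1}\|\le\min\{\|x_n\|,\,t_{n+1}\sigma_1(x_n)\}$ when $\sigma_1(x_n)>0$.

It *converges* if $\|x_n\|\to0$ for every $x_0$ and every such sequence. The norms $\|x_n\|$ are nonincreasing, and $\sigma_1(x_n)\le\|x_n\|$. Any run of the XGA, in which $\|x_{n+1}\|=\sigma_1(x_n)$, obeys both rules.

Let $1<p<\infty$, and let $F_1,F_2,\dots$ be finite-dimensional spaces which are *smooth*, that is, their norms are Gâteaux differentiable away from $0$. Let $X=(\sum F_j)_{\ell_p}$, so that $\|(z_j)\|^p=\sum_j\|z_j\|^p$. Write $P_k$ for the projection onto the first $k$ coordinates and $E_k=P_kX$. Since $p>1$, the function $\|\cdot\|^p$ is Gâteaux differentiable at every point of each $F_j$, including $0$. Hence the same is true on $E_k$.

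We call $D$ *stable* if $P_k\Sigma\subseteq\Sigma$ for infinitely many $k$. The dictionaries considered in [CDGK] have the form $D=\bigcup D_m$, where for all $m$

(a) $D_m$ is a dictionary for $E_m$;

(b) $D_m\subseteq D_{m+1}$;

(c) $P_m$ maps each element of $D_{m+1}$ to a multiple of an element of $D_m$.

These are stable. Indeed, let $d\in D_m$. If $k\ge m$ then $P_kd=d$. If $k<m$ then $P_kd=P_kP_{k+1}\cdots P_{m-1}d\in\Sigma$ by (c). So the following statement contains [CDGK, Theorem 1].

**Theorem 1.** *Let $1<p<\infty$, and let $D$ be a stable dictionary for an $\ell_p$-sum $X$ of finite-dimensional smooth spaces. If $K_p:=\sum_n(t_n^p-1)<\infty$, then the algorithm converges.*

**Proof.** If rule (i) applies infinitely often, then $\|x_n\|\to0$. So assume that (ii) applies for all large $n$. Let
$$g_n=\|x_n\|^p-\sigma_1(x_n)^p\ge0$$
be the best gain available at step $n$. For large $n$, rule (ii) and $\sigma_1(x_n)\le\|x_0\|$ give
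$$g_n\le\|x_n\|^p-\|x_{n+1}\|^p+(t_{n+1}^p-1)\|x_0\|^p,$$
so $\sum g_n<\infty$.

Fix $k$ with $P_k\Sigma\subseteq\Sigma$, and put $y_n=P_kx_n$. For $v\in\Sigma$, the vectors $x_n$ and $x_n-P_kv$ agree beyond the $k$th coordinate, and $P_kv\in\Sigma$. Hence
$$\|y_n\|^p-\|y_n-P_kv\|^p=\|x_n\|^p-\|x_n-P_kv\|^p\le g_n. \tag{1}$$

The sequence $(y_n)$ is bounded in the finite-dimensional space $E_k$, so a subsequence converges to some $y$. Since $g_n\to0$, (1) gives $\|y\|^p\le\|y-\lambda P_kd\|^p$ for all $d\in D$ and $\lambda\in\mathbb R$. Thus the derivative of $\|\cdot\|^p$ at $y$ vanishes on $P_kD$, which spans $E_k$. Its value in the direction $y$ is $p\|y\|^p$, so $y=0$.

With $v=x_n-x_{n+1}$, (1) reads $\|y_n\|^p-\|y_{n+1}\|^p\le g_n$. Sum this over $N\le n<m$, and let $m\to\infty$ along the subsequence. We get
$$\|P_kx_N\|^p\le\sum_{n\ge N}g_n.$$
The right side does not depend on $k$. Letting $k\to\infty$ yields $\|x_N\|^p\le\sum_{n\ge N}g_n$, which tends to $0$. $\square$

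**Remark 1.** Comparing a step with its projection by means of $p$-additivity is an idea from [CDGK], where it serves to control $(I-P_k)x_n$. The argument that $y=0$ is the standard one for cluster points of a descent method, and is a qualitative counterpart of [DOSZ, Proposition 3.1]. Summability of the gains is familiar from the Hilbert space theory [J]. The simplification comes from bounding $\|P_kx_N\|^p$ by the sum of all future gains, uniformly in $k$. Allowing $K_p<\infty$ instead of $K_p<1$ is only a convenience, since one can discard finitely many steps.

This completes the proof of the main result. We now turn to Orlicz norms. Let $M:[0,\infty)\to[0,\infty)$ be convex, differentiable and positive on $(0,\infty)$, with $M(0)=M'(0)=0$. Assume the $\Delta_2$-condition at zero, $\limsup_{s\to0}M(2s)/M(s)<\infty$. The space $(\sum F_j)_{\ell_M}$ consists of the sequences $x=(z_j)$, $z_j\in F_j$, for which $\Phi(x):=\sum_jM(\|z_j\|)$ is finite. It carries the Luxemburg norm
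$$\|x\|=\inf\{r>0:\Phi(x/r)\le1\}.$$
We define $P_k$, $E_k$ and stability as before. The function $\Phi$ is convex, and it is continuous and Gâteaux differentiable on each $E_k$.

Choose $C\ge1$ such that $M(2s)\le CM(s)$ whenever $M(s)\le1$. If $\|e\|=1$, then $\Phi(e)\le1$, so $\Phi(2e)\le C$. The nondecreasing convex function $s\mapsto\Phi(se)$ is therefore continuous at $1$, and $\Phi(e)=1$. By convexity, $1-\Phi(se)\le(1-s)(\Phi(2e)-1)$ for $0\le s\le1$. Consequently
$$1-\Phi(w)\le C(1-s)\qquad\text{whenever } 0\le s\le1 \text{ and } \|w\|\ge s. \tag{2}$$

**Theorem 2.** *Let $M$ be as above, and let $D$ be a stable dictionary for $(\sum F_j)_{\ell_M}$, where the $F_j$ are finite-dimensional and smooth. If $\sum_n(t_n-1)<\infty$, then the algorithm converges.*

**Proof.** Suppose that $\|x_n\|\downarrow L>0$. Then (ii) applies for all large $n$. Put $u_n=x_n/\|x_n\|$ and $h_n=C(1-\sigma_1(u_n))\ge0$. For large $n$, rule (ii) gives
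$$1-\sigma_1(u_n)\le\frac{\|x_n\|-\|x_{n+1}\|}{L}+t_{n+1}-1,$$
so $\sum h_n<\infty$.

Fix $k$ with $P_k\Sigma\subseteq\Sigma$, and put $y_n=P_ku_n$. For $v\in\Sigma$ we have $\|u_n-P_kv\|\ge\sigma_1(u_n)$. So the additivity of $\Phi$ and (2) give
$$\Phi(y_n)-\Phi(y_n-P_kv)=1-\Phi(u_n-P_kv)\le h_n. \tag{3}$$
As before, a subsequence of $(y_n)$ converges to a point $y$ at which the derivative of $\Phi|_{E_k}$ vanishes. By convexity, $y$ minimizes $\Phi$ on $E_k$, so $y=0$.

For $v=(x_n-x_{n+1})/\|x_n\|$, the vector $y_n-P_kv$ equals $y_{n+1}$ multiplied by $\|x_{n+1}\|/\|x_n\|\le1$. Hence (3) implies $\Phi(y_n)-\Phi(y_{n+1})\le h_n$. Summing as before, we obtain $\Phi(P_ku_N)\le\sum_{n\ge N}h_n$. Letting $k\to\infty$ gives $1\le\sum_{n\ge N}h_n$ for every $N$, which contradicts $\sum h_n<\infty$. $\square$

The last statement extends [CDGK, Corollary 2] from $\ell_p$ to these Orlicz spaces.

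**Corollary 1.** *Let $M$ be as above, and let $D\subset\ell_M$ consist of the indicators of the integer intervals $(m2^n,(m+1)2^n]$, $m,n\ge0$. If $\sum_n(t_n-1)<\infty$, then the algorithm converges. In particular, every run of the XGA converges.*

**Proof.** Take $F_j=\mathbb R$. The set $D$ contains the unit vectors, which have dense span by the $\Delta_2$-condition. Two dyadic intervals are either nested or disjoint, so $P_{2^r}D\subseteq D\cup\{0\}$ for all $r$. Thus $D$ is a stable dictionary, and Theorem 2 applies. $\square$
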